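# VARIABLE MULTIPLIERS IN ABSTRACT SPACE

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $F$ be an operator between Banach spaces whose differential $f$ at a given zero is onto. We ask two questions. If $G$ vanishes wherever $F$ does, is there a relation $G(r)+L(r)F(r)=0$, with linear operators $L(r)$ depending regularly on $r$? If a functional $G$ has a minimum subject to $F=0$, can $L(r)$ be so chosen that $G+LF$ has a free minimum?

Goldstine [8, Theorem 2.1] settled the first question for linear $F$ and $G$, and used the result in his multiplier rule. That theorem does not require the kernel of $f$ to have a complement. He assumes one only in his last section. When a complement exists, both nonlinear questions are answered by the classical lemma of Hadamard, and in finite dimensions variable multipliers are familiar from the work of Fletcher [7]. Implicit functions without complements have been studied by An and Neeb [1], but I know of no treatment of the two questions above in that setting.

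In Sections 1 and 2 we state the problem and show that a continuous $L$ always exists. In Section 3 we prove, for linear $F$, that all quadratic operators with values in dual spaces which vanish on the kernel admit a Lipschitz $L$ if and only if the annihilator of the kernel is complemented. In a reflexive space, therefore, the complement which the linear theorem does without becomes necessary in degree two.

Functionals behave differently. Section 4 gives a multiplier rule with Lipschitz $L$ which is necessary and sufficient for a minimum. It holds for data with Lipschitz differentials on a 2-smooth space, whatever the kernel. In Section 5 we determine the spaces of nontrivial type on which every quadratic problem has a Lipschitz $L$. In Section 6 we show that on $L^p$, $2<p<\infty$, a quartic problem may have no $L$ of class $C^3$. For smooth minimum problems on an infinite-dimensional $L^p$, $1\le p<\infty$, the outcome is that a Lipschitz $L$ always exists exactly when $p\ge2$, and a smooth $L$ exactly when $p=2$.

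## 1. Formulation of the problem

Let $R,S,T$ be real Banach spaces, and let $\mathcal L(S,T)$ be the space of linear operators on $S$ to $T$. All linear and multilinear operators are understood to be continuous. A quadratic operator is written $G(r)=G(r,r)$, with $G(r,r')$ symmetric and bilinear.

Throughout, $F$ is an operator of class $C^1$ on a neighborhood of the origin of $R$, with values in $S$, such that
$$F(0)=0,\qquad f=dF(0)\ \text{ maps } R \text{ onto } S.$$
The zeros of $F$ are called *admissible*. The kernel of $f$ is $R_f$, and its annihilator in $R^*$ is $R_f^\perp=f^*(S^*)$. We use freely the linear theorem [8, Theorem 2.1]: a linear operator which vanishes on the kernel of a linear surjection factors uniquely and continuously through it.

Let $G$ be of class $C^1$ near the origin, with values in $T$ and $G(0)=0$. A function $L$ with values in $\mathcal L(S,T)$ is an *exact multiplier* for $G$ if
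$$G(r)+L(r)F(r)=0\tag{1.1}$$
for all $r$ near the origin. When $G$ is a functional, we call $L$ a *multiplier* if merely
$$G(r)+L(r)F(r)\ge0\tag{1.2}$$
for all $r$ near the origin. Regularity of $L$ is always required only on some neighborhood of the origin. We say that the origin is *minimizing* if $G\ge0$ at all admissible points near it. This is plainly the case when a multiplier exists.

By the theorem of Lyusternik and Graves [9], there is a constant $\kappa$ with the following properties for every $r$ near the origin. The operator $dF(r)$ is onto, and
$$|A|\le\kappa\,|A\,dF(r)|\qquad(A\in\mathcal L(S,T)).\tag{1.3}$$
Moreover there is an admissible $m$ with
$$|r-m|\le\kappa\,|F(r)|.\tag{1.4}$$

LEMMA 1.1. *Suppose that a continuous $L$ satisfies* (1.1) *or* (1.2) *near an admissible point $m$ at which $G(m)=0$. Then*
$$dG(m)+L(m)\,dF(m)=0.$$

Since $F(m)=0$, the function $G+LF$ is differentiable at $m$, and the left member is its differential. The function either vanishes identically or has a minimum at $m$.

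For comparison we record the classical case.

LEMMA 1.2. *Let $R_f$ be complemented, and let $F,G$ be of class $C^{k+1}$, $0\le k\le\infty$. If $G$ vanishes at the admissible points, it has an exact multiplier of class $C^k$. If $G$ is a functional and the origin is minimizing, it has a multiplier of class $C^k$.*

With $\Pi$ a projection onto $R_f$, take $u=\Pi r$ and $s=F(r)$ as local coordinates. Then $L=-\int_0^1d_sG(u,ts)\,dt$ gives $G+LF=G(u,0)$, and both statements follow.

## 2. Continuous multipliers

No restriction on the spaces is needed so long as only continuity is asked of $L$.

THEOREM 2.1. (a) *If $G$ vanishes at the admissible points near the origin, it has a continuous exact multiplier.* (b) *If $G$ is a functional, the origin is minimizing if and only if $G$ has a continuous multiplier.*

We prove (a) and the necessity in (b) together. Work in a small open ball $U$ about the origin, and let $Z$ be the set of admissible points of $U$ at which $G=0$.

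Let $m\in Z$ and $dF(m)k=0$. By (1.4) there are admissible points $m+tk+o(t)$ for small $t$ of either sign, and hence $dG(m)k=0$. So there is a unique $\lambda(m)$ with $dG(m)+\lambda(m)dF(m)=0$. For $m'\in Z$, (1.3) gives
$$|\lambda(m')-\lambda(m)|\le\kappa\,|dG(m')+\lambda(m)dF(m')|,$$
so that $\lambda$ is continuous. Since $Z$ is closed in $U$, Dugundji's theorem [4] extends $\lambda$ to a continuous $L_0$ on $U$.

Put $E=G+L_0F$ in case (a), and $E=\min(0,G+L_0F)$ in case (b). We claim that
$$E(r)=o(|F(r)|)\tag{2.1}$$
as $r$ tends to any admissible $m\in U$. If $m\notin Z$, we are in case (b), and $E$ vanishes near $m$. If $m\in Z$, choose an admissible $r'$ with $|r-r'|\le\kappa|F(r)|$. The differential of $G+\lambda(m)F$ is continuous and vanishes at $m$, and $L_0(r)\to\lambda(m)$. The mean value theorem therefore gives
$$G(r)+L_0(r)F(r)=G(r')+o(|F(r)|).$$
Since $G(r')$ is zero in case (a) and nonnegative in case (b), (2.1) follows.

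There is a continuous $j$ on $S\setminus\{0\}$ to $S^*$ with $j(s)s=|s|$ and $|j(s)|\le2$. In fact, if $|\eta|=1$, the function $|s|\eta/\eta(s)$ serves on the open set where $\eta(s)>|s|/2$, and these functions can be combined by a partition of unity. Set $L=L_0$ at admissible points, and elsewhere
$$L(r)s=L_0(r)s-\frac{j(F(r))s}{|F(r)|}\,E(r).$$
By (2.1), $L$ is continuous. Finally $G+LF=G+L_0F-E$, which is zero in case (a) and nonnegative in case (b).

## 3. Dependence of quadratic operators

In this section $F=f$ is linear. We need a theorem of Lindenstrauss [3, Theorem 7.2]: if a Lipschitz mapping of $R$ into a Banach space $V$ is linear on a closed subspace, then its restriction to that subspace extends to a linear operator on $R$ to $V^{**}$.

LEMMA 3.1. *Let $T$ be a dual space, and let $G$ be a quadratic operator on $R$ to $T$ which vanishes on $R_f$. If a Lipschitz $L$ satisfies* (1.1) *or* (1.2)*, then there is a linear operator $B$ on $R$ to $\mathcal L(S,T)$ such that*
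$$(Bk)(fr)=G(k,r)\qquad(k\in R_f,\ r\in R).\tag{3.1}$$

By polarization $G$ vanishes on $R_f\times R_f$. Hence $G(k,\cdot)=(B_0k)f$, where $B_0$ is linear on $R_f$. Lemma 1.1 gives $L(k)=-2B_0k$ for small $k\in R_f$, and in particular $L(0)=0$. Since $V=\mathcal L(S,T)$ is a dual space, we may take the weak\* limit of $-\tfrac n2L(r/n)$ along a free ultrafilter on the positive integers. This limit is Lipschitz on all of $R$ and equals $B_0$ on $R_f$. The theorem just quoted, followed by the canonical projection of $V^{**}$ onto $V$, yields $B$.

THEOREM 3.1. *For a linear operator $F=f$ of $R$ onto $S$ the following are equivalent.*

(i) *$R_f^\perp$ is complemented in $R^*$.*

(ii) *Every quadratic operator which has values in a dual space and vanishes on $R_f$ has a linear exact multiplier.*

(iii) *Every such operator has a Lipschitz exact multiplier.*

Let $\mathcal Q$ be the Banach space of symmetric bilinear forms on $R$ which vanish on $R_f\times R_f$. Observe that (i) holds if and only if $f^*$ has a left inverse.

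Suppose first that $\pi$ is such a left inverse. For $q\in\mathcal Q$ put $b_q(r)=\pi(q(r,\cdot))\in S^*$. If $k\in R_f$, then $q(k,\cdot)\in R_f^\perp$, and so $b_q(k)(fr)=q(k,r)$. Thus the form
$$q(r,r')-b_q(r)(fr')-b_q(r')(fr)$$
vanishes when either argument is in $R_f$. It therefore equals $c_q(fr,fr')$ for a bilinear form $c_q$ on $S$. Consequently
$$L_q(r)s=-2b_q(r)s-c_q(fr,s)$$
is an exact multiplier for $q$, and it depends linearly and continuously on $q$. If now $G$ has values in $Y^*$, let $q_y=G(\cdot,\cdot)(y)$, and define $(L(r)s)(y)=L_{q_y}(r)s$. This proves (ii), and (ii) evidently implies (iii).

Suppose next that (iii) holds. Take $T=\mathcal Q^*$, and let $G(r,r')$ be the functional $q\mapsto q(r,r')$. Lemma 3.1 furnishes a trilinear form $B$ on $R\times S\times\mathcal Q$ with
$$B(k,fr,q)=q(k,r)\qquad(k\in R_f).\tag{3.2}$$
For $\xi\in R^*$ and $\eta\in S^*$ define an element $[\xi,\eta]$ of $\mathcal Q$ by
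$$[\xi,\eta](r,r')=\xi(r)\,\eta(fr')+\xi(r')\,\eta(fr).$$
Define also an operator $\Theta(r,\xi)$ on $S^*$, bilinear in $r$ and $\xi$, by
$$(\Theta(r,\xi)\eta)(s)=B(r,s,[\xi,\eta]).$$
According to (3.2),
$$\Theta(k,\xi)=\xi(k)\,I\qquad(k\in R_f).\tag{3.3}$$

Let $\mathcal I$ be the linear manifold of operators $Uf^*$ with $U\in\mathcal L(R^*,S^*)$. For $\zeta\in S^*$ we have $[f^*\zeta,\eta]=[f^*\eta,\zeta]$. Hence $\Theta(r,f^*\zeta)=Uf^*$, where $U\xi=B(r,\cdot,[\xi,\zeta])$. That is,
$$\Theta(r,\xi)\in\mathcal I\qquad(r\in R,\ \xi\in R_f^\perp).\tag{3.4}$$

If some member of $\mathcal I$ is at distance less than 1 from $I$, it is invertible. Then $f^*$ has a left inverse, and (i) holds. Otherwise the Hahn–Banach theorem gives a linear functional $\theta$ on $\mathcal L(S^*,S^*)$ which vanishes on $\mathcal I$ and has $\theta(I)=1$. Define an operator $P$ on $R^*$ by
$$(P\xi)(r)=\theta(\Theta(r,\xi)).$$
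By (3.3), $\xi-P\xi$ always lies in $R_f^\perp$. By (3.4), $P$ vanishes on $R_f^\perp$. Thus $I-P$ is a projection onto $R_f^\perp$, and (i) again follows. This completes the proof.

COROLLARY 3.1. *If $R$ is reflexive,* (iii) *holds if and only if $R_f$ is complemented. For arbitrary $R$,* (iii) *holds for every linear surjection defined on $R$ if and only if $R$ is isomorphic to a Hilbert space.*

The first statement follows by taking adjoints. The second follows from Fakhoury's form [5] of the theorem of Lindenstrauss and Tzafriri [11], which says that $R$ is isomorphic to a Hilbert space if the annihilator of every closed subspace is complemented in $R^*$. A characterization of similar type, by linear extension of polynomials from subspaces, is given in [6].

## 4. The multiplier rule

For functionals the obstruction of Section 3 may disappear. A space is *2-smooth* if, for some $c$,
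$$|x+y|+|x-y|\le2+c|y|^2\qquad\text{whenever }|x|=1.$$
It is *2-convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^2$. The two properties are dual, and $L^p$ is 2-smooth for $2\le p<\infty$. We use the extension theorem of Ball [2] and of Naor, Peres, Schramm, and Sheffield [12, Theorem 1.3]: every Lipschitz mapping of a subset of a 2-smooth space into a 2-convex Banach space has a Lipschitz extension to the whole space.

THEOREM 4.1. *Let $R$ be 2-smooth, let $G$ be a functional, and let $dF$ and $dG$ be Lipschitz near the origin. Then the origin is minimizing if and only if $G$ has a Lipschitz multiplier. If $G$ vanishes at the admissible points, it has a Lipschitz exact multiplier.*

Give $S$ the equivalent norm $\inf\{|r|:fr=s\}$ of [8, (2.9)]. Then $S^*$ is isometric to a subspace of $R^*$, so $S^*$ is 2-convex and $S$ is 2-smooth. As in any 2-smooth space, the differential $J(s)$ of $|s|^2/2$ is Lipschitz, with $J(s)s=|s|^2$ and $|J(s)|=|s|$.

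Suppose the origin is minimizing. Choose $\delta$ so that the Lipschitz conditions, (1.3), (1.4), and the inequality $G\ge0$ at admissible points all hold for $|r|<2\delta$. Let $M$ be the set of admissible $m$ with $|m|<\delta$, and let $\rho(m)=G(m)^{1/2}$. The letter $C$ will denote various constants independent of the points considered.

We first find approximate multipliers on $M$. Let $m\in M$, $dF(m)k=0$, and $|k|=1$. For $|t|\le t_0$, with $t_0>0$ independent of $m$ and $k$, (1.4) gives an admissible point within $Ct^2$ of $m+tk$. Hence
$$0\le\rho(m)^2+t\,dG(m)k+Ct^2.$$
Since $\rho$ is bounded, we may take for $|t|$ a fixed small multiple of $\rho(m)$. If $\rho(m)=0$, we let $t\to0$ instead. In either case $|dG(m)k|\le C\rho(m)$. The Hahn–Banach theorem and the linear theorem now give $\lambda(m)\in S^*$ with
$$|dG(m)+\lambda(m)dF(m)|\le C\rho(m).\tag{4.1}$$
By (1.3), $\lambda$ is bounded, and
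$$|\lambda(m)-\lambda(m')|\le C\big(|m-m'|+\rho(m)+\rho(m')\big).\tag{4.2}$$
Taylor's formula for $G+\lambda(m)F$ gives
$$\rho(m')^2\le\rho(m)^2+C\rho(m)|m-m'|+C|m-m'|^2.$$
Thus $\rho$ is Lipschitz on $M$, with a constant $a>0$.

By Zorn's lemma there is a maximal subset $N$ of $M$ whose distinct points satisfy
$$\rho(n)+\rho(n')\le2a|n-n'|.$$
By (4.2), $\lambda$ is Lipschitz on $N$. Extend it from $N$ to a Lipschitz $L_0$ on $R$. If $m\in M\setminus N$, maximality supplies an $n\in N$ with
$$2a|m-n|<\rho(m)+\rho(n)\le2\rho(m)+a|m-n|.$$
Then $a|m-n|\le2\rho(m)$ and $\rho(n)\le3\rho(m)$, whence $|L_0(m)-\lambda(m)|\le C\rho(m)$. So (4.1) holds throughout $M$ with $L_0$ in place of $\lambda$.

Restrict $r$ to a ball so small that the point $m$ of (1.4) lies in $M$, and put $E=G+L_0F$. Replacing $L_0(r)$ by $L_0(m)$ changes $E(r)$ by at most $C|F(r)|^2$. Expanding $G+L_0(m)F$ about $m$, we find
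$$|E(r)-\rho(m)^2|\le C\rho(m)|F(r)|+C|F(r)|^2.\tag{4.3}$$
On completing the square we obtain $E\ge-b|F|^2$ for a constant $b$. Hence $L=L_0+bJ(F)$ is a Lipschitz multiplier. The converse was noted in Section 1.

Suppose finally that $G$ vanishes at the admissible points, so that $\rho=0$. Then $|E|\le C|F|^2$ by (4.3). Also $|dG+L_0\,dF|\le C|F|$, by (1.4), since $dG+L_0\,dF$ is Lipschitz and vanishes on $M$. Put
$$\Lambda=E\,J(F)/|F|^2,$$
with $\Lambda=0$ where $F=0$. Then $L_0-\Lambda$ is an exact multiplier, and $|\Lambda|\le C|F|$. It remains to show that $\Lambda$ is Lipschitz.

Let $\varphi=|F(r)|\ge|F(r')|$, and let $l$ be a Lipschitz constant for $F$. If $\varphi\le2l|r-r'|$, the bound $|\Lambda|\le C|F|$ suffices. In the contrary case $|F(r')|\ge\varphi/2$, and so $J(F)/|F|^2$ changes by at most $C|r-r'|/\varphi^2$ between $r$ and $r'$. Expansion of $G+L_0(r)F$ about $r$ also gives
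$$|E(r)-E(r')|\le C(\varphi+|r-r'|)\,|r-r'|\le C\varphi\,|r-r'|.$$
Since $|E(r')|\le C\varphi^2$, these estimates yield $|\Lambda(r)-\Lambda(r')|\le C|r-r'|$, as required.

## 5. Quadratic problems

Some hypothesis on $R$ is needed in Theorem 4.1. Following Kalton, Konyagin, and Veselý [10], we say that $R$ has *property* (D) if every quadratic form $Q$ on $R$ is the difference of two nonnegative ones. Equivalently, $|Q|\le P$ for some quadratic form $P$. They show that spaces $C(K)$ have this property, and that an infinite-dimensional $L^p$ has it exactly when $2\le p\le\infty$ [10, Theorems 1.6 and 3.3].

A space has *nontrivial type* if it does not contain the spaces $\ell^1_n$ uniformly. This is true of $L^p$ for $1<p<\infty$. For such a space $R$ we use Pisier's theorem [13], which rests on work of Figiel and Tomczak-Jaegermann. It provides a constant $c$ such that, for each $n$, every subspace of sufficiently large finite dimension contains an $n$-dimensional subspace which is 2-isomorphic to $\ell^2_n$ and is the range of a projection of $R$ of norm at most $c$.

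THEOREM 5.1. *Consider the following statements, in which $F=f$ ranges over all linear surjections defined on $R$.*

(a) *$R$ has property* (D).

(b) *Every quadratic form which is nonnegative on $R_f$ has a linear multiplier, exact if the form vanishes on $R_f$.*

(c) *Every quadratic form which vanishes on $R_f$ has a Lipschitz multiplier, not necessarily exact.*

*In every Banach space* (a) *implies* (b)*, and* (b) *implies* (c)*. If $R$ has nontrivial type, the three are equivalent.*

Assume (a), and let $Q$ be nonnegative on $R_f$, with $|Q|\le P$. The seminorm $P^{1/2}$ defines a Hilbert space $H$ and an operator $u$ on $R$ to $H$ with dense range. Then $Q(r)=(Aur,ur)$ for a bounded self-adjoint $A$. Let $\Pi$ be the orthogonal projection onto the closure of $u(R_f)$. By the linear theorem $(I-\Pi)u=gf$ for some $g\in\mathcal L(S,H)$, and
$$Q(r)-\big(A(I+\Pi)ur,\ gfr\big)=(A\Pi ur,\Pi ur).$$
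The right member is nonnegative, and it is zero if $Q$ vanishes on $R_f$. This proves (b), from which (c) is immediate.

Now let $R$ have nontrivial type, and let $Q$ be a form for which no $P\ge|Q|$ exists. We shall show that (c) fails. The kernel will be built from graphs of operators into Euclidean subspaces, a device taken from Lindenstrauss and Tzafriri [11].

For a finite-dimensional $E\subset R$, let $d(E)$ be the infimum of the numbers $d$ such that
$$|Q(x)|\le P(x)\le d|x|^2\qquad(x\in E)$$
for some quadratic form $P$ on $E$. Every closed subspace $R'$ of finite codimension has the following two properties.

First, $d(E)$ is unbounded for $E\subset R'$. Otherwise a pointwise limit of the forms $P$, along an ultrafilter refining the order by inclusion of the spaces $E$, would dominate $|Q|$ on $R'$. If $\Pi$ projects onto $R'$, then $Q(r)-Q(\Pi r)$ is a finite sum of products of two linear functionals. So $|Q|$ would be dominated on $R$.

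Second, $R'$ contains subspaces of every finite dimension on which $Q$ vanishes. By the first property $Q$ takes both signs on $R'$, and hence vanishes at some $x\ne0$. Pass to a closed subspace of finite codimension in $R'$ which omits $x$ and on which $Q(x,\cdot)=0$, and repeat.

We construct inductively finite-dimensional subspaces $E_n,H_n$ of equal dimension, a Euclidean norm $\|\cdot\|$ on each $H_n$, and projections $\pi_n$ of $R$ onto $H_n$, with these properties:

1. $d_n=d(E_n)\ge4^n$.
2. The spaces $E_1,H_1,E_2,H_2,\dots$ are mutually $Q$-orthogonal, and $Q$ vanishes on each $H_n$.
3. $|h|\le\|h\|\le2|h|$ on $H_n$, and $\|\pi_nr\|\le2c|r|$.
4. $\pi_n$ vanishes on every $E_j$, and on $H_j$ for $j\ne n$.

At the $n$th step let $X$ be the span of the spaces already chosen. Let $R'$ consist of the points which are $Q$-orthogonal to $X$ and are annihilated by the earlier $\pi_j$. Choose $E_n\subset R'$ with $d(E_n)\ge4^n$. In the part of $R'$ which is $Q$-orthogonal to $E_n$, take a subspace of large dimension on which $Q$ vanishes. Inside it Pisier's theorem gives a subspace $H'$ of dimension $\dim E_n+\dim(X+E_n)$, with a Euclidean norm as in 3 and a projection $\Pi'$ of norm at most $c$. Choose $H_n\subset H'$ of dimension $\dim E_n$, orthogonal in the Euclidean sense to $\Pi'(X+E_n)$. Let $\pi_n$ be $\Pi'$ followed by the orthogonal projection onto $H_n$. Properties 1–4 then hold.

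On $E_n$ take a positive definite $P_n$ with $|Q(x)|\le P_n(x)\le2d_n|x|^2$. Let $v_n$ be an isomorphism of $E_n$ onto $H_n$ with $\|v_nx\|^2=2^nP_n(x)$. Define
$$G(r)=Q(r)-\sum_{n=1}^\infty Q(v_n^{-1}\pi_nr).\tag{5.1}$$
The $n$th term is at most $2^{-n}\|\pi_nr\|^2$ in absolute value, so $G$ is a continuous quadratic form. Let $K$ be the closed span of the points $x+v_nx$, where $x\in E_n$ and $n\ge1$. At a finite sum $\sum(x_n+v_nx_n)$, both $Q$ and the series in (5.1) equal $\sum Q(x_n)$, by 2 and 4. Thus $G$ vanishes on $K$. Let $f$ be the quotient mapping onto $R/K$.

If $G$ had a Lipschitz multiplier, Lemma 3.1 would give an operator $B$ satisfying (3.1). The bilinear form $b(r,r')=(Br)(fr')$, of norm $\beta$ say, would satisfy $b(k,r)=G(k,r)$ and $b(r,k)=0$ for $k\in K$. For $x\in E_n$, by 2 and 4,
$$Q(x)=G(x+v_nx,x)=b(x,x)+b(v_nx,x)=b(v_nx,x)-b(x,v_nx).$$
Define $w$ on $E_n$ to $H_n$ by $(wx,h)=b(h,x)-b(x,h)$. Then $\|wx\|\le2\beta|x|$, and
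$$|Q(x)|=|(wx,v_nx)|\le2^{-n-2}\|v_nx\|^2+2^n\|wx\|^2\le\big(\tfrac12d_n+2^{n+2}\beta^2\big)|x|^2.$$
The sum of squares here is a quadratic form on $E_n$. The definition of $d_n$ therefore gives $d_n\le2^{n+3}\beta^2$, which contradicts 1 for large $n$. So no such $B$ exists, and the theorem is proved.

COROLLARY 5.1. *Statements* (b) *and* (c) *hold in every space $C(K)$. In an infinite-dimensional $L^p$, $1\le p\le\infty$, each holds if and only if $p\ge2$.*

Only $p=1$ needs comment. There is a linear surjection $\phi$ of $L^1$ onto $\ell^{3/2}$. Let $G,f$ be the example just constructed on $\ell^{3/2}$. If $G\phi$ had a Lipschitz multiplier relative to $f\phi$, the operator given by Lemma 3.1 would vanish on the kernel of $\phi$. It would then have the form $B\phi$, with $B$ satisfying (3.1) for $G$ and $f$. This was shown to be impossible.

## 6. Smooth multipliers

On $L^p$, $2<p<\infty$, Lipschitz multipliers exist by Theorem 4.1, and quadratic problems with linear constraints even have linear ones. Nevertheless a polynomial of degree four may have no smooth multiplier.

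THEOREM 6.1. *Let $R$ be an infinite-dimensional $L^p$, $2<p<\infty$. There are a linear surjection $F=f$ on $R$ and a real homogeneous polynomial $G$ of degree four, vanishing on $R_f$, such that $G$ has no multiplier of class $C^3$.*

Put $\alpha=1/2-1/p$. For $n=2^\nu$, $\nu\ge1$, let $\varepsilon=n^{-\alpha/2}$, and let $W=(w_{ij})$ be an $n\times n$ matrix with entries $\pm1$ and orthogonal rows. For vectors in $\mathbb R^n$ set
$$\psi(a,a',c,c')=\sum_{i,j}w_{ij}\,a_ic_i\,a'_jc'_j.$$
Let $X_n$ be the space of points $(x,x',h,h',z,z')$, with $x,x'\in\ell^p_n$ and $h,h',z,z'\in\ell^2_n$, under the maximum of the six norms. On it define
$$G_n=\varepsilon^2\psi(x,x',z,z')-\psi(h,h',z,z').$$

On the unit ball the second term is at most 1 in absolute value, by Schwarz's inequality. For the first, let $1/t=1/p+1/2$, so that the conjugate exponent satisfies $1/t'=\alpha$. The vectors $(x_iz_i)$ and $(x'_jz'_j)$ lie in the unit ball of $\ell^t_n$. The matrix $W$ has norm 1 from $\ell^1_n$ to $\ell^\infty_n$ and norm $n^{1/2}$ on $\ell^2_n$. By the Riesz–Thorin theorem it has norm at most $n^\alpha=\varepsilon^{-2}$ from $\ell^t_n$ to $\ell^{t'}_n$. Hence $|G_n|\le2$ on the unit ball.

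By Khintchine's inequality the $\ell^p$-sum of the spaces $X_n$ is isomorphic to a complemented subspace of $\ell^p$, and hence of $L^p$. An example on a complemented subspace gives one on the whole space by composition with the projection, since multipliers can be restricted. We may therefore take $R$ to be this sum. Let
$$G=\sum_{\nu\ge1}\nu^{-2}G_{2^\nu}.$$
Let $K$ be the closed subspace defined by $h=\varepsilon x$ and $h'=\varepsilon x'$ in each $X_n$, and let $f$ be the quotient mapping. Clearly $G$ vanishes on $K$.

Suppose $L$ is a multiplier of class $C^3$. The four-linear form
$$b(r_1,r_2,r_3;r)=-\big(d^3L(0)(r_1,r_2,r_3)\big)(fr)$$
has a finite norm $\beta$, and vanishes when $r\in K$. By Lemma 1.1, $dG(k)=-L(k)f$ for small $k\in K$. Differentiating three times along $K$, we get
$$d^4G(k_1,k_2,k_3,r)=b(k_1,k_2,k_3;r)\qquad(k_1,k_2,k_3\in K).\tag{6.1}$$

Fix $n$. Write $a_x$ for the point having $a$ in the place $x$ of $X_n$ and zeros elsewhere, and similarly for the other places. In (6.1) take
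$$k_1=a_x+\varepsilon a_h,\qquad k_2=c_z,\qquad k_3=c'_{z'},\qquad r=a'_{x'}.$$
The left member is $\nu^{-2}\varepsilon^2\psi(a,a',c,c')$. On the right, in the term containing $a_x$, we may replace $a'_{x'}$ by $-\varepsilon a'_{h'}$, since the difference is in $K$. After division by $\varepsilon$ we obtain
$$\nu^{-2}\varepsilon\,\psi=\psi_1+\psi_2,\tag{6.2}$$
where
$$\psi_1=-b(a_x,c_z,c'_{z'};a'_{h'}),\qquad\psi_2=b(a_h,c_z,c'_{z'};a'_{x'}).$$
These forms satisfy
$$|\psi_1|\le\beta|a|_p|a'|_2|c|_2|c'|_2,\qquad|\psi_2|\le\beta|a|_2|a'|_p|c|_2|c'|_2.$$

For a four-linear form $\chi$ on $\mathbb R^n$ put $\tau(\chi)=\sum_{i,j}w_{ij}\,\chi(e_i,e_j,e_i,e_j)$. Then $\tau(\psi)=n^2$. With $\mathbb E$ denoting the average over independent signs $\sigma_i$, we have
$$\tau(\psi_1)=\sum_j\mathbb E\,\psi_1\Big(\sum_i\sigma_ie_i,\ e_j,\ \sum_i\sigma_iw_{ij}e_i,\ e_j\Big).$$
Thus $|\tau(\psi_1)|\le\beta\,n\cdot n^{1/p}n^{1/2}=\beta n^{2-\alpha}$. Interchanging the roles of $i$ and $j$ gives the same bound for $\tau(\psi_2)$. Now (6.2) yields
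$$\nu^{-2}\,2^{\nu\alpha/2}\le2\beta,$$
which is false for large $\nu$. This proves the theorem.

Combining Theorems 2.1, 4.1, and 6.1 with Lemma 1.2 and Corollary 5.1, we have

THEOREM 6.2. *Let $R$ be an infinite-dimensional $L^p$, $1\le p<\infty$. Consider all problems on $R$ in which $F$ and the functional $G$ are of class $C^\infty$, $dF(0)$ is onto, and the origin is minimizing. Every one has a continuous multiplier. Every one has a Lipschitz multiplier if and only if $p\ge2$. Every one has a multiplier of class $C^3$ if and only if $p=2$, and in that case the multiplier may be taken of class $C^\infty$.*

We have not decided whether multipliers of class $C^1$ or $C^2$ always exist for these problems when $2<p<\infty$, nor whether the hypothesis of nontrivial type can be dropped from Theorem 5.1.
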